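\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{Lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Jac}{\mathrm{D}}

\begin{document}
\title{Beyond Low Rank: Almost Sure `Kolmogorov Extension' for Constrained Models with Free Biases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A joint probability mass function (PMF) of low tensor rank is generically determined by its three-dimensional marginals. Many models in use, however, have exponentially large rank. Is low rank what makes extension from marginals possible? This paper shows that arbitrary constraints will do, provided the model has \emph{free biases}, i.e., a freely varying weight on each symbol of each observed variable. Take a random joint PMF with free biases. Suppose that for every $k$ variables and one symbol of each, the joint table of the $k$ indicators lies in some set of measure zero. We prove that the $k$-dimensional marginals then determine the joint PMF almost surely. No smoothness, parametrization or graph is assumed.

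For analytic models with free biases, Jacobian ranks give the required order of the marginals to within one. At almost all parameter values, order $\lfloor\log_2(D+1)\rfloor+1$ suffices for every such model with $D$ parameters. Order $O((w+1)\log q)$ suffices for Markov random fields with hidden nodes, treewidth $w$ and $q$ states per node, whatever their size. Order four suffices for restricted Boltzmann machines with $N$ visible and at most $N^2/144$ hidden units. The structure need not be known: among countably many candidate models that include the true one, a fit of least dimension returns the true PMF. The logarithmic order cannot be improved in general, and it fails for some Bayesian networks, which lack free biases.
\end{abstract}

\section{Introduction}
Classification, recommendation and imputation all become routine once the joint PMF of the variables is known. The data rarely reveal that PMF directly, because it has exponentially many entries and each record may show only a few variables. What can be estimated by counting are the low-dimensional marginals.

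Kargas, Sidiropoulos and Fu~\cite{KSF} showed that marginals can be enough. A generic joint PMF of low nonnegative rank, that is, a naive Bayes model with few hidden states, is determined by its three-dimensional marginals. They likened this to Kolmogorov's extension theorem. Their aim was broader than low rank: they sought a non-parametric way to limit the complexity of a PMF, so that it could be recovered without being told a structural model. Every PMF has some rank, but a bound on the rank is still a strong assumption. Already $N/2$ independent pairs of correlated bits have rank at least $2^{N/2}$.

Later work refined the low-rank theory~\cite{FUB,IF}. Recovery from low-order marginals is also known for latent trees~\cite{Chang}, hidden Markov models~\cite{AMR,HGKD}, mixtures of subcubes~\cite{CM}, and latent graphs with suitable bottlenecks~\cite{PYS}. Each of these results uses the algebra of its own model. We know of none that covers an arbitrary graphical model with hidden nodes, or a family with no parametrization. Is there one principle behind extension from marginals?

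This paper gives one. Undirected graphical models, naive Bayes models and energy-based models usually contain a bias term for each observed symbol. We show that with such terms, \emph{any} constraints on the indicator tables of order $k$ force, almost surely, all marginals of higher order.

\smallskip\noindent{\bf Contributions} All positive results assume free biases and hold outside a set of measure zero.

\noindent$\bullet$ We prove a non-parametric extension theorem (Theorem~\ref{thm:main}). If each indicator table of order $k$ is confined to a null set, however irregular, the marginals of order $k$ determine the joint PMF. For extension table by table, the hypothesis is also necessary, up to a shift of one in $k$.

\noindent$\bullet$ For every analytic model, we determine the required order to within one (Theorem~\ref{thm:stab}). Uniqueness is global, and it holds against countably many competing models of no larger dimension. So the graph and the number of hidden nodes need not be given.

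\noindent$\bullet$ We bound the order by the logarithm of the number of parameters, and in terms of treewidth and state size alone (Theorem~\ref{thm:orders}). For restricted Boltzmann machines with up to $N^2/144$ hidden units, the order is at most four (Theorem~\ref{thm:rbm}).

\noindent$\bullet$ For finitely many compact candidate models, we obtain an estimator from incomplete records with the parametric rate (Proposition~\ref{prop:rate}). We also show that neither free biases nor the exceptional set can be dropped.

These are identifiability results. We give no efficient algorithm, and the constant in the rate depends on the true PMF.

Three earlier ideas enter the proofs. Lemma~\ref{lem:parity} is a form of \emph{rank concentration}~\cite{ASS,FSS}: after a generic shift, the members of a $D$-dimensional \emph{linear} space of multilinear polynomials are determined by their coefficients of degree at most $\log_2D$. Differentiating until a rank stops growing is classical in nonlinear observability~\cite{HK}. Tangent spaces for arbitrary measures come from Alberti and Marchese~\cite{AM}, and we rely on a theorem of De Philippis and Rindler~\cite{DPR} about them. Almost sure embedding theorems such as~\cite{BGS} are related in spirit, but they choose the measurements generically, whereas marginals are fixed.

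\subsection{Notation}
The variable $X_n$, $n\in[N]=\{1,\ldots,N\}$, takes values in $\{0,\ldots,I_n-1\}$, with $I_n\ge2$. A \emph{pattern} $\alpha$ of order $|\alpha|=j$ is a set of $j$ pairs $(n,i)$ with distinct $n$ and with $i\ge1$. Its \emph{moment} under a joint PMF $P$ is
\[
m_\alpha(P)={\sf Pr}\big(X_n=i\text{ for all }(n,i)\in\alpha\big).
\]
Put $\pi_kP=(m_\alpha(P))_{1\le|\alpha|\le k}$. By inclusion--exclusion, knowing $\pi_kP$ is the same as knowing all $k$-dimensional marginals, which we also call marginals of order $k$. For $k>N$ we have $\pi_k=\pi_N$.

The \emph{indicator table} $T_\alpha P$ is the joint PMF of the $j$ bits $\mathbf 1\{X_n=i\}$, $(n,i)\in\alpha$. For binary variables it is an ordinary marginal. It lies in the simplex $\Delta_j$ of PMFs on $\{0,1\}^j$. We regard $\Delta_j$ as a subset of $\R^{2^j-1}$ with coordinates $m_\beta$, $\emptyset\ne\beta\subseteq\alpha$. Tangent vectors to $\Delta_j$ can also be viewed as signed tables with sum zero. We write $\Jac f$ for a Jacobian. Unless another measure is named, `null' and `almost every' (a.e.) refer to Lebesgue measure.

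\section{Problem Statement}
When does $\pi_kP$ determine $P$? Having few parameters is not enough. On $N$ bits, the one-parameter family
\begin{equation}\label{eq:parity}
P_c(x)=2^{-N}\big(1+c(-1)^{x_1+\cdots+x_N}\big)
\end{equation}
has uniform marginals of order $N-1$ for every $c$. We need an assumption that rules out such exact cancellation without prescribing how the variables depend on each other.

Let $B=\sum_n(I_n-1)$. For $b=(b_{n,i})_{i\ge1}\in\R^B$, with $b_{n,0}=0$, define the \emph{tilt}
\[
(\tau_bP)(x)\;\propto\;P(x)\exp\Big(\sum_{n}b_{n,x_n}\Big).
\]
Note that $\tau_a\tau_b=\tau_{a+b}$.

\begin{Def}\label{def:free}
A random PMF $P$ has \emph{free biases} if its law is absolutely continuous with respect to the law of $\tau_sP_0$, for some random PMF $P_0$ and an independent standard Gaussian vector $s\in\R^B$.
\end{Def}

This holds if $P=\tau_bP_0$, where $P_0$ is arbitrary and $b$ has a conditional density given $P_0$. It also holds if $P=P_\theta$, where $\theta$ has a density on an open set on which tilts act by diffeomorphisms; take $P_0=P_{\theta'}$ with $\theta'$ of everywhere positive density. The naive Bayes model with jointly continuous random parameters is of the second kind, since a tilt rescales and renormalizes its factors and mixing weights.

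\begin{Def}
A random PMF $P$ is \emph{$k$-constrained} if for every pattern $\alpha$ of order $k$ there is a fixed null set in $\Delta_k$ that contains $T_\alpha P$ almost surely.
\end{Def}

One nontrivial polynomial equation per table is enough. So is any fixed set of Hausdorff dimension less than $2^k-1$ that contains $P$ almost surely, because $T_\alpha$ is linear.

For parametric families we can ask for more than almost sure decoding.

\begin{Def}
An \emph{analytic model with free biases}, or simply a \emph{model}, is a map $\Phi(\theta,b)=\tau_bP_\theta$. Here $b\in\R^B$, $\theta$ ranges over a connected open subset of a Euclidean space, and $P_\theta$ is a positive PMF that is real-analytic in $\theta$. Let $r_j$ be the maximal rank of $\Jac(\pi_j\Phi)$, and put $\dim\Phi=r_N$.
\end{Def}

The main example is a \emph{latent Markov random field} (MRF),
\[
P(x)\propto\sum_h\exp\Big(\sum_C\theta_C(x_C,h_C)+\sum_nb_{n,x_n}\Big),
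\]
where $C$ runs over cliques of a graph on observed and hidden finite-valued nodes. Another is $P(x)\propto\exp(f_\theta(x)+\sum_nb_{n,x_n})$, with $f_\theta$ a neural network with analytic activations. For mixtures of latent MRFs, tilts already act on $\theta$ by diffeomorphisms. Appending $b$ then changes neither the family nor the meaning of `almost every'.

Fix any countable collection $\mathcal M$ of models on the given observed alphabets. It may contain all latent MRFs and all their finite mixtures.

\begin{Def}\label{def:blind}
A model $\Phi\in\mathcal M$ is \emph{blindly identifiable from order $k$} if the following holds for a.e.\ parameter $\xi=(\theta,b)$, with $P=\Phi(\xi)$. Whenever $Q$ belongs to a model $\Psi\in\mathcal M$ with $\dim\Psi\le\dim\Phi$, and $\pi_kQ=\pi_kP$, we have $Q=P$.
\end{Def}

The competitor $Q$ is not assumed to be generic. Some limit on its model is unavoidable, since the model of all positive PMFs fits the marginals of order $k<N$ in many ways.

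\section{Preliminaries}
We collect the published results that we use.

\subsection{Singular Measures}
\begin{Lemma}\label{lem:dpr}
\cite[Cor.~1.13]{DPR} Let $\mu$ be a finite $\R^{d\times d}$-valued measure on $\R^d$ whose row-wise distributional divergence is a finite measure. Then the matrix $d\mu/d|\mu|$ has rank at most $d-1$ almost everywhere with respect to the part of $|\mu|$ that is singular to Lebesgue measure.
\end{Lemma}

\subsection{Analytic Maps and Tensor Decomposition}
The next lemma gathers the identity theorem, the constant rank theorem and Sard's theorem in the form of~\cite[3.4.3]{Fed}.

\begin{Lemma}\label{lem:std}
Let $f$ and $h$ be real-analytic maps on a connected open set.

(i) The zero set of $f$ is null unless $f\equiv0$. Hence $\Jac f$ has its maximal rank on an open set with null complement.

(ii) Suppose $\Jac f$ has constant rank $\rho$ near $\xi$. Then $f$ maps a neighborhood of $\xi$ submersively onto an embedded analytic manifold of dimension $\rho$. If also $\ker\Jac f\subseteq\ker\Jac h$ near $\xi$, then $h=g\circ f$ near $\xi$, with $g$ analytic on an open neighborhood of $f(\xi)$.

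(iii) The image of $\{\operatorname{rank}\Jac f<\rho\}$ has $\rho$-dimensional Hausdorff measure zero.
\end{Lemma}

\begin{Lemma}\label{lem:co}
\cite{CO} If $n_1\le n_2\le n_3$ and $L\le(n_1+1)(n_2+1)/16$, a sum of $L$ generic rank-one tensors of size $n_1\times n_2\times n_3$ has rank $L$, and its rank-one terms are unique up to order.
\end{Lemma}

\section{Marginals: A Tilting Perspective}
Tilting turns moments of higher order into derivatives of moments of lower order. Let $\alpha$ have order $j$, and let $\gamma=\alpha\cup\{(n,i)\}$ have order $j+1$. As $b_{n,i}$ varies, the table $T_\alpha\tau_bP$ moves. Its velocity $v(P)$ at $b=0$ has coordinates
\begin{equation}\label{eq:vel}
v_\beta(P)=m_{\beta\cup\{(n,i)\}}-m_\beta\,m_{\{(n,i)\}},\quad\emptyset\ne\beta\subseteq\alpha.
\end{equation}
Let $\chi(z)=(-1)^{j-z_1-\cdots-z_j}$ be the parity table on $\{0,1\}^j$. Its top moment is $1$ and its other moments are $0$. Therefore
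\begin{equation}\label{eq:split}
v(P)=v^0(P)+m_\gamma(P)\,\chi,
\end{equation}
where $v^0$ involves only the moments $m_\beta$ with $\beta\subsetneq\gamma$.

Suppose a smooth constraint $f(T_\alpha P)=0$ persists under tilts. Then $\nabla f\cdot v=0$, and this is a \emph{linear} equation for $m_\gamma$. For three bits, the constraint $m_{12}=m_1m_2$ gives
\[
m_{123}=m_1m_{23}+m_2m_{13}+m_3m_{12}-2m_1m_2m_3.
\]
Two things could go wrong in general. An arbitrary null set has no normal vector; Lemma~\ref{lem:dpr} will supply a substitute. Also, the coefficient $\nabla f\cdot\chi$ could vanish. The next lemma deals with this.

For $a\in\R^j$, let $t_a$ be the tilt of tables, $(t_ay)(z)\propto y(z)e^{a\cdot z}$. It is a diffeomorphism between neighborhoods of $\Delta_j$, it maps $\Delta_j$ onto itself, and its inverse is $t_{-a}$. If $a$ is placed in the bias coordinates indexed by $\alpha$, then
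\begin{equation}\label{eq:equiv}
T_\alpha\tau_aP=t_aT_\alpha P.
\end{equation}

\begin{Lemma}\label{lem:parity}
Let $y\in\Delta_j$, and let $W$ be a proper subspace of $\R^{2^j-1}$. Then $\chi\notin\Jac t_a(y)W$ for a.e.\ $a\in\R^j$.
\end{Lemma}
\begin{IEEEproof}
There is a nonconstant function $g$ on $\{0,1\}^j$ that is orthogonal to every signed table in $W$. Subtracting a constant, assume $\sum_zg(z)y(z)=0$. The vector $\Jac t_a(y)^{-1}\chi=\Jac t_{-a}(t_ay)\chi$ is a positive multiple of the signed table
\[
\chi(z)e^{-a\cdot z}-y(z)\sum_{z'}\chi(z')e^{-a\cdot z'}.
\]
If it lies in $W$, then $\sum_zg(z)\chi(z)e^{-a\cdot z}=0$. The functions $a\mapsto e^{-a\cdot z}$ are linearly independent, so the left side is a nonzero analytic function of $a$. Its zero set is null.
\end{IEEEproof}

The second consequence of tilting turns local information into global uniqueness.

\begin{Lemma}\label{lem:ode}
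Let $k\ge2$ and $\pi_{k-1}P=\pi_{k-1}Q$, and let $g$ be smooth near this point. Suppose that, for all small $b$, the relation $\pi_kP'=g(\pi_{k-1}P')$ holds for both $P'=\tau_bP$ and $P'=\tau_bQ$. Then $P=Q$.
\end{Lemma}
\begin{IEEEproof}
Choose $u\in\R^B$ such that $U(x)=\sum_nu_{n,x_n}$ is injective in $x$. The derivative of $m_\alpha(\tau_{tu}P)$ in $t$ is the covariance, under $\tau_{tu}P$, of $U$ and the indicator of $\alpha$. For $|\alpha|\le k-1$ it is a fixed polynomial in $\pi_k\tau_{tu}P$. Collect these polynomials in a map $G$.

For small $t$, both $\pi_{k-1}\tau_{tu}P$ and $\pi_{k-1}\tau_{tu}Q$ solve $\dot z=G(g(z))$ with the same initial value, so they coincide. In particular, $U$ has the same mean under $\tau_{tu}P$ and $\tau_{tu}Q$. These means are the derivatives of $\log\E_Pe^{tU}$ and $\log\E_Qe^{tU}$. Hence the moment generating functions agree near $0$, and $U$ has the same law under $P$ and $Q$. Since $U$ is injective, $P=Q$.
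\end{IEEEproof}

\section{Joint PMF Recovery}\label{sec:rec}
With exact marginals, Definition~\ref{def:blind} gives a rule that does not mention the true structure. Among the models in $\mathcal M$ that fit the marginals, choose one of least dimension and return any fit in it.

With data, take a finite list of models, each with a compact set of allowed parameters. Suppose we have $M$ independent and identically distributed records. Each shows a random subset of the variables, chosen independently of their values. Every set of at most $k$ variables is shown together with positive probability.

\smallskip\noindent
\fbox{\begin{minipage}{.95\linewidth}
{\bf Procedure: Recovery by Least Dimension}\\
{\bf [S1]} Estimate each moment of order at most $k$ from the records that show its variables. Call the result $\widehat y$.\\
{\bf [S2]} For each listed model $\Psi$, minimize the residual $\|\pi_k\Psi(\eta)-\widehat y\|$ over its allowed parameters. Keep the models with residual at most $M^{-1/4}$.\\
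{\bf [S3]} Among the kept models of least dimension, return the fit $\widehat P$ with the smallest residual. If none is kept, return any PMF.
\end{minipage}}

\section{Joint PMF Identifiability Analysis}
Our main result needs no parametrization. The proofs for this section are in the Appendix.

\begin{Theorem}\label{thm:main}
Let $P$ be a random PMF with free biases, and let $1\le k\le N$. If $P$ is $k$-constrained, then every indicator table of $P$ is almost surely a Borel function of its own moments of order at most $k$. In particular, there is a Borel map $\mathcal E$ such that
\[
P=\mathcal E(\pi_kP)\quad\text{almost surely}.
\]
Conversely, if $k<N$ and every indicator table is such a function, then $P$ is $(k+1)$-constrained.
\end{Theorem}

\begin{Remark}\rm
The map $\mathcal E$ depends on the law of $P$. However, both hypotheses are preserved when countably many laws are mixed, so one map serves any countable family of such laws. The conclusion is also local. It therefore applies to a random law of an \emph{infinite} sequence whose finite-dimensional marginals satisfy the hypotheses: the marginals of order $k$ determine the whole process almost surely.
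\end{Remark}

The marginals of order $k$ may satisfy constraints jointly even when no single table does. This is why triples suffice for low-rank PMFs. For analytic models, the next theorem takes joint constraints into account.

\begin{Theorem}\label{thm:stab}
Let $\Phi\in\mathcal M$.

(a) If $k\ge2$ and $r_{k-1}=r_k$, then $\dim\Phi=r_k$, and $\Phi$ is blindly identifiable from order $k$.

(b) If $r_k<\dim\Phi$, then at a.e.\ parameter infinitely many PMFs of $\Phi$ share the same marginals of order $k$.

Consequently, if $k^\star$ is the first $j\ge1$ with $r_j=r_{j+1}$, the least order from which $\Phi$ is blindly identifiable is $k^\star$ or $k^\star+1$.
\end{Theorem}

The ranks $r_j$ can be evaluated at a random parameter. For large classes of models, no computation is needed.

\begin{Theorem}\label{thm:orders}
Let $\Phi\in\mathcal M$ and $k\ge2$. Suppose $T_\alpha\Phi$ has null image for every pattern $\alpha$ of order $k$. Then $r_{k-1}=r_k$, so $\Phi$ is blindly identifiable from order $k$. This applies in the following cases.

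(i) $\Phi$ has at most $D$ parameters, biases included, and
\[
k=\lfloor\log_2(D+1)\rfloor+1.
\]

(ii) $\Phi$ is a mixture of $F\ge1$ latent MRFs, each on its own graph of treewidth at most $w$, with at most $q$ states per node, and $k\ge3$ satisfies
\begin{equation}\label{eq:tw}
2^k>(k-1)\,F\,q^{2(w+1)}.
\end{equation}
One may take $k=\lceil2\ell+\log_2\ell\rceil+3$, where $\ell=(w+1)\log_2q+\frac12\log_2F$.
\end{Theorem}

The order in (ii) depends on neither the number of observed variables nor the number of hidden ones. Table~\ref{tab} lists some values.

\begin{table}[t]
\centering
\caption{Sufficient orders from Theorem~\ref{thm:orders}.}\label{tab}
\begin{tabular}{lccc}
\hline
Any model, $D$ parameters & $10^3$ & $10^6$ & $10^9$\\
Order $k$ & $10$ & $20$ & $30$\\
\hline
Binary latent MRF, treewidth $w$ & $1$ & $2$ & $5$\\
Order $k$ & $7$ & $10$ & $16$\\
\hline
\end{tabular}
\end{table}

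For densely connected models, Theorem~\ref{thm:stab} can give a constant order. A restricted Boltzmann machine (RBM) is the latent MRF on the complete bipartite graph between $N$ observed and $L$ hidden bits.

\begin{Theorem}\label{thm:rbm}
If $1\le L\le(\lfloor N/3\rfloor+1)^2/16$, then the RBM has $r_3=r_4$, and it is blindly identifiable from order four.
\end{Theorem}

The bounds in~\cite{KSF} allow a number of hidden \emph{states} that is quadratic in $N$. Here the number of hidden \emph{bits} is quadratic in $N$.

\begin{Remark}\rm
For the naive Bayes model itself, the results of~\cite{KSF,FUB} need only triples, and ours do not replace them. Theorem~\ref{thm:stab} does add to the Jacobian test of~\cite{FUB}. Whenever that test certifies generically finitely many solutions from triples, the joint PMF is generically unique from quadruples.
\end{Remark}

\begin{Prop}\label{prop:rate}
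In Section~\ref{sec:rec}, suppose the true model is listed and has $r_{k-1}=r_k$, with $k\ge2$. For a.e.\ allowed true parameter, $\sqrt M\,\|\widehat P-P\|_1$ is bounded in probability as $M\to\infty$.
\end{Prop}

\section{Limits of Extension}
\subsection{The Orders}
Take $k\ge2$ bits. For $c\in\{0,1\}$, consider all positive PMFs with $\sum_z\chi(z)\log P(z)=c$. These are two log-linear models with free biases, each with $D=2^k-2$ parameters. Along a line $P+t\chi$, the marginals of order $k-1$ stay fixed, while the sum increases from $-\infty$ to $\infty$. So every PMF of one model shares these marginals with a different PMF of the other.

Theorem~\ref{thm:orders}(i) gives order exactly $k$ for this $D$, and thus cannot be lowered. Both models are MRFs of treewidth $k-1$, so the linear growth in $w$ in part (ii) is also necessary.

\subsection{The Exceptional Set}
Use $\pm1$ variables, fix $h_0=h_N=1$, and let $P(x)$ be proportional to $\sum_h\exp(\theta\sum_nh_{n-1}x_nh_n)$. Then $P(x)\propto1+(\tanh\theta)^N\prod_nx_n$, which has the form~\eqref{eq:parity}. So binary latent MRFs of treewidth two have exceptional parameters at which order $N-1$ fails.

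\subsection{Free Biases}
A Bayesian network in which a node has two independent parents need not be closed under tilts. The conclusions can then fail even at generic parameters. The example below draws on the connected-set parametrization of Drton and Richardson~\cite{DR}; see also Evans~\cite{Ev}.

\begin{Prop}\label{prop:bn}
Let $N\ge2$. Let $H_1,\ldots,H_{N-1}$ be independent hidden nodes with $N^2$ states each. Let the bit $X_n$ have as parents those of $H_{n-1},H_n$ that exist. This network has $O(N^5)$ parameters. At a.e.\ parameter, it contains a different PMF with the same marginals of order $N-1$.
\end{Prop}
\begin{IEEEproof}
Put $p_n=\E X_n$ and $c_S=\E\prod_{n\in S}(X_n-p_n)$. Blocks of variables separated by a gap are independent, so $c_S$ factors over the maximal intervals of $S$. Let $\mathcal J$ be the set of intervals in $[N]$ with at least two elements. The marginals of order $N-1$ are then functions of $p$ and of the $c_K$ with $K\in\mathcal J\setminus\{[N]\}$.

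It suffices to show that the polynomial map from the parameters to $(p,(c_K)_{K\in\mathcal J})$ has an image with nonempty interior. By Lemma~\ref{lem:std} it is then a submersion almost everywhere, so $c_{[N]}$ can be changed alone.

Make each $H_l$ uniform. As $|\mathcal J|<N^2$, there are orthonormal mean-zero functions $\varphi_J$, $J\in\mathcal J$, on its states. For small numbers $a_{J,n}$, set
\[
{\sf Pr}(X_n=1|H)=p_n+\sum_{J\ni n}a_{J,n}\prod_{\substack{l\in\{n-1,n\}\\ \{l,l+1\}\subseteq J}}\varphi_J(H_l).
\]
Expand $c_K$ using conditional independence. A term survives only if each $H_l$ is absent or occurs twice with the same $\varphi_J$. Hence $c_K$ is the sum, over partitions of $K$ into members of $\mathcal J$, of $\prod_Ja_J$, where $a_J=\prod_{n\in J}a_{J,n}$. So $c_K$ equals $a_K$ plus a polynomial in the $a_J$ of shorter intervals. This triangular map is a homeomorphism, and $(p,(a_J))$ fills an open set.
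\end{IEEEproof}

Once bias terms are added to this network, Theorem~\ref{thm:orders}(i) lowers the generic order from $N$ to $O(\log N)$.

\section{Conclusions}
Extension from marginals does not depend on low rank. For a random PMF with free biases, it holds almost surely as soon as the small indicator tables obey any constraints. For analytic models with free biases, the generic order is fixed to within one by Jacobian ranks. It is at most logarithmic in the number of parameters, and no knowledge of the structure is needed. It remains open for which models the extension can be computed efficiently and with polynomially many records.

\appendices
\section{Identifiability Results}
\subsection{Proof of Theorem~\ref{thm:main}}
The converse holds because the graph of a Borel function is null.

For the main claim, note that a $k$-constrained PMF is $j$-constrained for all $k\le j\le N$, since the preimage of a null set under a coordinate projection is null. By induction on the order, it suffices to prove the following.

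\emph{Let $\alpha$ have order $j$, let $\gamma=\alpha\cup\{(n,i)\}$ have order $j+1$, and suppose $T_\alpha P$ lies almost surely in a null set. Then $m_\gamma(P)$ is almost surely a Borel function of $(m_\beta(P))_{\beta\subsetneq\gamma}$.}

Let $\widetilde P=\tau_sP_0$ be as in Definition~\ref{def:free}, and put $d=2^j-1$. Let $\nu$ be the law of $Y=T_\alpha\widetilde P$, and let $\sigma$ be its singular part. The law of $T_\alpha P$ is singular and is absolutely continuous with respect to $\nu$. Hence it is absolutely continuous with respect to $\sigma$.

Translates of a Gaussian law have the same null sets. By~\eqref{eq:equiv}, each $t_a$ therefore maps $\nu$ to an equivalent measure. Being a diffeomorphism, $t_a$ also maps $\sigma$ to an equivalent measure.

\emph{Step 1: a tangent space for $\nu$.} Call a Borel vector field $\omega\in L^1(\nu;\R^d)$ \emph{admissible} if there is a constant $C$ with
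\[
\Big|\int\nabla\varphi\cdot\omega\,d\nu\Big|\le C\max_{\Delta_j}|\varphi|
\]
for all $\varphi$ that are smooth near $\Delta_j$. By the Riesz representation theorem, the divergence of $\omega\nu$ is then a finite measure.

Among countable families $(\omega_l)$ of admissible fields, choose one that maximizes $\int\dim\operatorname{span}_l\omega_l(y)\,d\nu(y)$. The supremum is attained by the union of a maximizing sequence of families. Put $W(y)=\operatorname{span}_l\omega_l(y)$. Let $\Pi(y)$ be the orthogonal projector onto $W(y)^\perp$, which is Borel in $y$. By maximality, every admissible $\omega$ satisfies
\begin{equation}\label{eq:max}
\omega(y)\in W(y)\quad\text{for $\nu$-a.e.\ }y.
\end{equation}

Apply Lemma~\ref{lem:dpr} to the matrix measure with rows $\omega_{l_1}\nu,\ldots,\omega_{l_d}\nu$. It shows that these $d$ fields are linearly dependent $\sigma$-a.e.\ where they do not all vanish, and they are trivially dependent elsewhere. There are countably many choices of indices. Therefore
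\begin{equation}\label{eq:proper}
W(y)\ne\R^d\quad\text{for $\sigma$-a.e.\ }y.
\end{equation}

\emph{Step 2: tilts preserve the tangent space.} Fix $a\in\R^j$. Let $p_a>0$ be the density, with respect to $\nu$, of the image of $\nu$ under $t_{-a}$. For admissible $\omega$, define
\[
\omega^a(y)=p_a(y)\,\Jac t_a(y)^{-1}\omega(t_ay).
\]
A change of variables shows that $\omega^a$ is integrable and that
\[
\int\nabla\varphi\cdot\omega^a\,d\nu=\int\nabla(\varphi\circ t_{-a})\cdot\omega\,d\nu.
\]
So $\omega^a$ is admissible. Applying~\eqref{eq:max} to every $\omega_l^a$ gives
\begin{equation}\label{eq:inv}
W(t_ay)\subseteq\Jac t_a(y)W(y)\quad\text{for $\nu$-a.e.\ }y.
\end{equation}

\emph{Step 3: parity is not tangent.} By~\eqref{eq:proper}, Lemma~\ref{lem:parity}, \eqref{eq:inv} and Fubini's theorem, $\chi\notin W(t_ay)$ for almost every $(y,a)$ under the product of $\sigma$ and Lebesgue measure. All conditions involved are jointly Borel. Fix one $a$ for which this holds for $\sigma$-a.e.\ $y$. Since $t_a$ maps $\sigma$ to an equivalent measure,
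\begin{equation}\label{eq:nz}
\Pi(y)\chi\ne0\quad\text{for $\sigma$-a.e.\ }y.
\end{equation}

\emph{Step 4: the velocity is tangent.} Let $V=v(\widetilde P)$, with $v$ as in~\eqref{eq:vel}. Let $\partial$ be the derivative in $s_{n,i}$, so that $\partial Y=V$. For each coordinate $\beta$, Gaussian integration by parts gives
\begin{align*}
\E\big[V_\beta\,\nabla\varphi(Y)\cdot V\big]
&=\E\big[V_\beta\,\partial(\varphi(Y))\big]\\
&=\E\big[\varphi(Y)\,(s_{n,i}V_\beta-\partial V_\beta)\big].
\end{align*}
Both $V_\beta$ and $\partial V_\beta$ are polynomials in the entries of $\widetilde P$, so they are bounded. Hence the field $y\mapsto\E[V_\beta V\mid Y=y]$ is admissible.

These fields are the columns of $\E[VV^T\mid Y]$. By~\eqref{eq:max}, $\Pi(Y)\E[VV^T\mid Y]=0$ almost surely. Taking the trace and then the expectation gives $\E\|\Pi(Y)V\|^2=0$. Thus
\begin{equation}\label{eq:tan}
\Pi(T_\alpha\widetilde P)\,v(\widetilde P)=0\quad\text{almost surely}.
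\end{equation}

\emph{Step 5: solving for the moment.} Put $\Pi=\Pi(T_\alpha P)$. By absolute continuity, \eqref{eq:nz} and~\eqref{eq:tan} give $\Pi\chi\ne0$ and $\Pi v(P)=0$ almost surely. Substituting~\eqref{eq:split} yields
\[
m_\gamma(P)=-\frac{\langle\Pi\chi,\,v^0(P)\rangle}{\|\Pi\chi\|^2}.
\]
The right side is a Borel function of $(m_\beta(P))_{\beta\subsetneq\gamma}$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:stab}}
(a) Put $\rho=r_{k-1}=r_k$. Let $\Omega$ be the set of parameters where $\Jac(\pi_{k-1}\Phi)$ has rank $\rho$. It is open with null complement. On $\Omega$, the Jacobians of $\pi_{k-1}\Phi$ and $\pi_k\Phi$ have equal rank and nested kernels, hence equal kernels. By Lemma~\ref{lem:std}(ii), $\Omega$ is a countable union of open sets $O$ on which
\[
\pi_k\Phi=g_O\circ\pi_{k-1}\Phi,\qquad g_O\text{ analytic}.
\]
Let $\Gamma_O$ be the set of vectors $y$ with $y=g_O(y')$, where $y'$ is the part of $y$ of order at most $k-1$.

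\emph{The dimension.} A small tilt keeps a parameter inside $O$. By Lemma~\ref{lem:ode}, $\Phi$ is constant on each fiber of $\pi_{k-1}\Phi$ in $O$. So $\Jac\Phi$ has rank $\rho$ on $O$, and $\dim\Phi=\rho$ by Lemma~\ref{lem:std}(i).

\emph{The exceptional set.} Write $\mathcal H^\rho$ for Hausdorff measure. Let $\Psi\in\mathcal M$ have $\dim\Psi\le\rho$, so that $\Jac(\pi_k\Psi)$ has rank at most $\rho$. We exclude two kinds of moment vectors.

First, exclude the values of $\pi_k\Psi$ at parameters where this rank is less than $\rho$. They form an $\mathcal H^\rho$-null set by Lemma~\ref{lem:std}(iii).

The other parameters of $\Psi$ are covered by countably many open sets $O'$ whose images $\Sigma_{O'}=\pi_k\Psi(O')$ are embedded analytic manifolds of dimension $\rho$. For each pair $(O,O')$, exclude the points of $\Sigma_{O'}\cap\Gamma_O$ that are not interior to this set relative to $\Sigma_{O'}$. The intersection is the zero set of an analytic map on an open subset of $\Sigma_{O'}$. On each connected chart it is everything or a null set. So the excluded points again form an $\mathcal H^\rho$-null set.

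Let $Z$ be the union of these countably many sets, over all $\Psi$, $O$ and $O'$. On $\Omega$, the map $\pi_k\Phi$ is locally a submersion onto a $\rho$-dimensional manifold. Hence $\pi_k\Phi(\xi)\notin Z$ for a.e.\ $\xi\in\Omega$.

\emph{Uniqueness.} Fix such a $\xi$, say $\xi\in O$. Put $P=\Phi(\xi)$ and $y=\pi_kP$. Suppose $Q=\Psi(\eta)$, with $\dim\Psi\le\rho$ and $\pi_kQ=y$. As $y\notin Z$,
\begin{equation}\label{eq:reg}
\operatorname{rank}\Jac(\pi_k\Psi)(\eta)=\rho=\dim\Psi.
\end{equation}
So $\eta$ lies in some $O'$, and $y\in\Sigma_{O'}\cap\Gamma_O$. Again because $y\notin Z$, a neighborhood of $y$ in $\Sigma_{O'}$ is contained in $\Gamma_O$.

For small $b$, the tilt $\tau_bQ$ is the value of $\Psi$ at a point of $O'$ near $\eta$. Hence $\pi_k\tau_bQ\in\Gamma_O$. The same holds for $\tau_bP$, since $\xi\in O$. Lemma~\ref{lem:ode} gives $Q=P$.

(b) At a.e.\ $\xi$, both $\Jac(\pi_k\Phi)$ and $\Jac\Phi$ have maximal rank. The fiber of $\pi_k\Phi$ through $\xi$ is locally a manifold with tangent space $\ker\Jac(\pi_k\Phi)$. This space is strictly larger than $\ker\Jac\Phi$. So $\Phi$ is nonconstant along a curve in the fiber. \hfill$\blacksquare$

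\subsection{Proof of Theorem~\ref{thm:orders}}
If $k>N$, then $r_{k-1}=r_k$ trivially, so assume $k\le N$. Fix $\alpha$ of order $k$, and let $W(\xi)$ be the range of $\Jac(T_\alpha\Phi)(\xi)$. It is a proper subspace, since otherwise the image of $T_\alpha\Phi$ would contain an open set.

Write $\xi+a$ for the shift of the biases indexed by $\alpha$. By~\eqref{eq:equiv},
\[
W(\xi+a)=\Jac t_a(T_\alpha\Phi(\xi))\,W(\xi).
\]
Lemma~\ref{lem:parity} and Fubini's theorem show that $\chi\notin W(\xi)$ for a.e.\ $\xi$. Take $\xi$ with this property for all $\alpha$ of order $k$.

A direction in $\ker\Jac(\pi_{k-1}\Phi)(\xi)$ is sent by $\Jac(T_\alpha\Phi)(\xi)$ to a multiple of $\chi$, and hence to zero. It therefore lies in $\ker\Jac(\pi_k\Phi)(\xi)$. So $r_{k-1}=r_k$, and Theorem~\ref{thm:stab} applies.

(i) Here $D<2^k-1$, so $T_\alpha\Phi$ has null image.

(ii) Put $R=q^{w+1}\ge2$, and first consider one latent MRF. Take a tree decomposition with bags of at most $w+1$ nodes. The joint states of the bags form a Markov tree, with at most $R$ states per vertex. For each $(n,i)\in\alpha$, attach the bit $\mathbf 1\{X_n=i\}$ as a new leaf to a bag that contains $X_n$. The enlarged tree is still Markov.

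Keep the smallest subtree that contains these $k$ leaves. Remove its vertices of degree two by multiplying transition matrices. At least one and at most $k-2$ internal vertices remain. Root the tree at one of them. The table is then a polynomial function of the root distribution and the transition matrices, which together have at most
\[
(R-1)+(k-3)R(R-1)+kR=(k-3)R^2+4R-1
\]
parameters. This is at most $(k-1)R^2-1$.

A mixture of $F$ such tables has at most $F(k-1)R^2-1$ parameters. By~\eqref{eq:tw} this is less than $2^k-1$, so the image is null.

Finally, $FR^2=4^\ell$ and $\ell\ge1$. The stated $k$ satisfies $2^k\ge8\ell\,4^\ell$ and $k-1<2\ell+\log_2\ell+3\le6\ell$, which gives~\eqref{eq:tw}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:rbm}}
The RBM has $N+L+NL$ parameters. It suffices to show that $r_3$ equals this number, since then $r_3=r_4$ and Theorem~\ref{thm:stab} applies.

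Code the observed bits as $\pm1$. Let $H_1,\ldots,H_L$ be independent two-valued variables with mean $0$, variance $1$ and third moments $\mu_l\in\R$. For $u_l\in\R^N$, put $Z_n=\sum_lu_{ln}H_l$. For fixed $\varepsilon\ne0$, the PMF
\[
P(x)\propto\E\exp\Big(\sum_nx_n(b_n+\varepsilon Z_n)\Big)
\]
is an RBM whose parameters are analytic in $(b,u,\mu)$. We show that its moments of order at most three have a Jacobian of full column rank in $(b,u,\mu)$ at some point.

We may replace these moments by the joint cumulants $\kappa_S$ of distinct variables, $1\le|S|\le3$. They are the mixed partial derivatives in $b$ of $\Lambda=\log\E\prod_n\cosh(b_n+\varepsilon Z_n)$. Put $\lambda_n=\tanh b_n$. Let $\E_\varepsilon$ be the expectation reweighted in proportion to $\prod_n\cosh(\varepsilon Z_n)$. Up to a term free of $b$,
\begin{align*}
\Lambda&=\sum_n\log\cosh b_n+K_\varepsilon(\varepsilon\lambda),\\
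K_\varepsilon(s)&=\log\E_\varepsilon\prod_n\Big(1+s_n\frac{\tanh(\varepsilon Z_n)}{\varepsilon}\Big).
\end{align*}
The function $K$ is jointly analytic in all its arguments near $\varepsilon=0$, $s=0$. The derivatives of $K_0$ at $0$ in distinct variables are the joint cumulants of the $Z_n$.

Hence the map with coordinates $\kappa_{\{n\}}$ and $\varepsilon^{-|S|}\kappa_S$, $|S|\in\{2,3\}$, extends analytically to $\varepsilon=0$. Its coordinates there are $\lambda_n$ and
\begin{equation}\label{eq:lim}
\sum_lu_{ln_1}u_{ln_2},\qquad\sum_l\mu_lu_{ln_1}u_{ln_2}u_{ln_3},
\end{equation}
each sum multiplied by $\prod_{n\in S}(1-\lambda_n^2)>0$.

We claim that this limit map has generically finite fibers. The $\lambda_n$ determine $b$, and hence the sums~\eqref{eq:lim}. As in~\cite{KSF}, split the variables into three blocks, each of size at least $\lfloor N/3\rfloor$. Write $u_l^1,u_l^2,u_l^3$ for the parts of $u_l$. Lemma~\ref{lem:co} applies to $\sum_l\mu_l\,u_l^1\otimes u_l^2\otimes u_l^3$. After reordering, any other preimage therefore has parts $c_{lp}u_l^p$, $p=1,2,3$, for scalars $c_{lp}$.

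For $p\ne p'$, the $L\le\lfloor N/3\rfloor^2$ generic matrices $u_l^p\otimes u_l^{p'}$ are linearly independent. The second-order sums then force $c_{lp}c_{lp'}=1$. So $c_{l1}=c_{l2}=c_{l3}=\pm1$, and $\mu_l$ is determined up to the same sign. This proves the claim.

By Lemma~\ref{lem:std}(i)--(ii), a map with generically finite fibers has full column rank at some point. The rank persists there for small $\varepsilon\ne0$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:rate}}
Let $\rho$ be the dimension of the true model. Take a true parameter outside the exceptional set in the proof of Theorem~\ref{thm:stab}, and put $y=\pi_kP$. We claim there is a constant $C$ such that
\begin{equation}\label{eq:lip}
\|\Psi(\eta)-P\|_1\le C\|\pi_k\Psi(\eta)-y\|
\end{equation}
for all listed $\Psi$ with $\dim\Psi\le\rho$ and all allowed $\eta$.

By compactness it suffices to check this near each $\eta_0$. It is clear if $\pi_k\Psi(\eta_0)\ne y$. Otherwise $\Psi(\eta_0)=P$, and~\eqref{eq:reg} holds at and near $\eta_0$. Lemma~\ref{lem:std}(ii) then writes $\Psi$ locally as an analytic function of $\pi_k\Psi$, which gives~\eqref{eq:lip}.

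By~\eqref{eq:reg} and compactness, the moments of the listed models of dimension less than $\rho$ stay at a positive distance from $y$. Also, $\sqrt M\|\widehat y-y\|$ is bounded in probability. So, with probability tending to one, [S2] discards those models and keeps the true one.

In that event, [S3] selects a model of dimension $\rho$ with residual at most $\|\widehat y-y\|$. By~\eqref{eq:lip}, $\|\widehat P-P\|_1\le2C\|\widehat y-y\|$. \hfill$\blacksquare$

\end{document}
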